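# C-IDS Revisited: Bounding Bayesian Regret via the Most Likely Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Bayesian regret bound of Shi, Dorothy and Fu for C-IDS, an algorithm for contextual partially observable Markov decision processes (CPOMDPs). In each episode, we compare the chosen policy with the optimal policy of the most likely context. This bounds the regret by a multiple of the information gain plus a multiple of the posterior entropy, and summing over episodes finishes the proof. We obtain the original bound with the explicit constant $\xi=2$ and without its last term. With the same constant $\eta$, we also obtain the bound $(\tau+2TR_{\max}/\eta)\log|\mathcal C|$, in which the number of episodes does not appear. Two small examples show that this bound is nearly tight and that the condition defining $\eta$ cannot be dropped.

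## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) acts on indirect evidence about the state. In a CPOMDP it is also unsure which of finitely many POMDPs it faces. The index of the true model is called the context, and the agent has to learn it while collecting reward.

Shi, Dorothy and Fu (2026) introduced C-IDS for this problem. In each episode, the algorithm maximizes the posterior-expected value plus $\tau$ times the information gained about the context. For a context set $\mathcal C$, horizon $T$ and rewards bounded by $R_{\max}$, their main result (Theorem 3.8) bounds the Bayesian regret over $K$ episodes by

$$
\mathbb E[\mathrm{BR}(K,T)]\le \tau\log|\mathcal C|+\xi TR_{\max}\sqrt{\frac{K\log|\mathcal C|}{\eta}}+2TR_{\max}\sqrt{KT}. \tag{1}
$$

Here $\xi$ is a universal constant, and $\eta$ is a lower bound on the fraction of the remaining entropy that each episode removes.

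To see why such a bound should be easy, suppose that one context has posterior probability $0.99$. An agent that treats this context as certain loses at most $0.01\cdot 2TR_{\max}$ in expectation. C-IDS can do worse than that agent only by the information bonus it collects, and the expected bonuses of all episodes add up to at most $\tau\log|\mathcal C|$.

**Contribution.** We turn this observation into a complete proof of (1). The original proof splits the regret into three terms and bounds them in four lemmas, using fractional programming, a smoothed Pinsker inequality, Cauchy–Schwarz and Azuma–Hoeffding. Ours has one lemma. It uses the nonnegativity of mutual information, the inequality $1-x\le\log(1/x)$, and a telescoping sum. It needs no additional assumption and gives the stronger bound

$$
\mathbb E[\mathrm{BR}(K,T)]\le \tau\log|\mathcal C|+2TR_{\max}\min\Big\{K,\frac{\log|\mathcal C|}{\eta}\Big\}.
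$$

**Related Work.** The closest work is Shi et al. (2026), which contains the only earlier analysis of C-IDS that we know. We keep two of its ideas: comparing C-IDS with the Bayes-optimal policy, and charging $2TR_{\max}$ for a wrong context. Summing information gains against the prior entropy goes back to Russo and Van Roy (2014, 2016). Hao and Lattimore (2022) analyze the same additive objective in MDPs, with a weight tuned to the number of episodes. Li et al. (2026) use total information to control the posterior error under a related objective.

The other ingredients are also known. Bounding the error of the most likely hypothesis by the entropy is classical (Hellman and Raviv, 1970; Feder and Merhav, 1994), and we prove the weak form that we need in one line. Jafarnia-Jahromi et al. (2021) charge the regret of posterior sampling in a finite family of POMDPs to the probability of using the wrong model. Our second example is a case of incomplete learning (Rothschild, 1974). Kandemir and Çelikok (2026) prove a similar failure of fixed-weight information bonuses in tabular MDPs.

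In contrast to the original analysis, we average over the context first and then compare with the posterior mode. Averaging first removes the martingale term, and using the mode removes Pinsker's inequality.

## 2. Contextual Partially Observable Markov Decision Process

A CPOMDP consists of a finite set $\mathcal C$ of contexts and a POMDP $M_c$ for each $c\in\mathcal C$. The models share standard Borel state, action and observation spaces. Each has its own initial distribution, transition and emission kernels, and reward function $r_c$.

A policy chooses actions, possibly at random, from the observations and actions so far in the episode. Its value in context $c$ is

$$
V_c(\pi):=\mathbb E_{c,\pi}\Big[\sum_{t=0}^{T-1}r_c(S_t,A_t)\Big].
$$

Let $\pi_c^\star$ be an optimal policy for context $c$, and write $V_c^\star:=V_c(\pi_c^\star)$.

### 2.1. The Information-Directed Objective

The true context $C$ is drawn once from a known prior. In episode $k$, the agent chooses $\pi_k$ as a measurable function of the history $\mathcal H_{k-1}$ and runs it in $M_C$. It observes a trajectory $Y^k$ of observations and actions, and sets $\mathcal H_k:=(\mathcal H_{k-1},Y^k)$. The initial history $\mathcal H_0$ may be empty, or may hold earlier data and a random seed for breaking ties.

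Define the posterior and the posterior-expected value by

$$
p_k(c):=\mathbb P(C=c\mid\mathcal H_{k-1}),\qquad \bar V_k(\pi):=\sum_{c\in\mathcal C}p_k(c)V_c(\pi).
$$

Let $I_k(\pi)\ge0$ be the mutual information between a context drawn from $p_k$ and the trajectory of $\pi$ in that context. Given a policy class $\Pi$ and a temperature $\tau>0$, C-IDS selects

$$
\pi_k\in\arg\max_{\pi\in\Pi}\big(\bar V_k(\pi)+\tau I_k(\pi)\big). \tag{2}
$$

The entropy $H(p_k)$ and the gain $I_k(\pi_k)$ depend on the history. Their expectations are the usual conditional entropy $H(C\mid\mathcal H_{k-1})$ and conditional mutual information $I(C;Y^k\mid\mathcal H_{k-1})$. The latter equals $H(C\mid\mathcal H_{k-1})-H(C\mid\mathcal H_k)$, so

$$
\sum_{k=1}^K I(C;Y^k\mid\mathcal H_{k-1})=H(C\mid\mathcal H_0)-H(C\mid\mathcal H_K)\le\log|\mathcal C|. \tag{3}
$$

Logarithms are natural. All of Section 3 also holds in base 2.

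## 3. Regret Analysis of the C-IDS Algorithm

The regret after $K$ episodes is

$$
\mathrm{BR}(K,T):=\sum_{k=1}^K\big(V_C^\star-V_C(\pi_k)\big).
$$

We work under Assumptions 3.1 and 3.2 of Shi et al. (2026).

**Assumption 3.1 (Bounded Rewards).** All rewards satisfy $|r_c(s,a)|\le R_{\max}$. Hence $0\le V_c^\star-V_c(\pi)\le 2TR_{\max}$ for all $c$ and $\pi$.

**Assumption 3.2 (Optimal Policy).** For each $k$, the class $\Pi$ contains a maximizer $\bar\pi_k$ of $\bar V_k$.

The constant $\eta$ in (1) is defined in Appendix A of Shi et al. (2026), as a positive number such that

$$
\eta\,H(C\mid\mathcal H_{k-1})\le I(C;Y^k\mid\mathcal H_{k-1})\qquad(1\le k\le K). \tag{4}
$$

We need only the following consequence of (3) and (4):

$$
\eta\sum_{k=1}^K H(C\mid\mathcal H_{k-1})\le\log|\mathcal C|. \tag{5}
$$

**Remark 3.3.** If (4) is read as holding for each history, taking expectations gives the form above, so both readings are covered. Shi et al. assert that a positive $\eta$ satisfying (4) always exists. Proposition 4.2 shows that it may not, and that (1) can then fail for every fixed $\eta$. Thus (4) has to be understood as part of their theorem. The weaker condition (5) always has a solution, for instance $\eta=1/K$.

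### 3.1. Bound for the Regret of One Episode

**Lemma 3.4.** For every $k$,

$$
\mathbb E\big[V_C^\star-V_C(\pi_k)\big]\le\tau\,I(C;Y^k\mid\mathcal H_{k-1})+2TR_{\max}\,H(C\mid\mathcal H_{k-1}).
$$

*Proof.* Fix the history $\mathcal H_{k-1}$, and let $m$ be a most likely context under $p_k$. By (2), $I_k\ge0$ and Assumption 3.2,

$$
\bar V_k(\pi_k)+\tau I_k(\pi_k)\ \ge\ \bar V_k(\bar\pi_k)\ \ge\ \bar V_k(\pi_m^\star).
$$

The policy $\pi_m^\star$ loses nothing in context $m$ and at most $2TR_{\max}$ in any other. Therefore

$$
\begin{aligned}
\mathbb E\big[V_C^\star-V_C(\pi_k)\mid\mathcal H_{k-1}\big]
&\le\tau I_k(\pi_k)+\sum_c p_k(c)\big(V_c^\star-V_c(\pi_m^\star)\big)\\
&\le\tau I_k(\pi_k)+2TR_{\max}\big(1-p_k(m)\big).
\end{aligned}
$$

Since $p_k(c)\le p_k(m)$ for every $c$,

$$
1-p_k(m)\le\log\frac1{p_k(m)}\le\sum_c p_k(c)\log\frac1{p_k(c)}=H(p_k).
$$

Substitute this bound and average over the history. $\square$

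### 3.2. Final Regret Bound

**Theorem 3.5 (Bayesian Regret of C-IDS).** Let Assumptions 3.1 and 3.2 hold, and let the policies be chosen by (2). For every $K$ and every $\eta>0$ satisfying (4), or merely (5),

$$
\begin{aligned}
\mathbb E[\mathrm{BR}(K,T)]
&\le\tau\log|\mathcal C|+2TR_{\max}\min\Big\{K,\frac{\log|\mathcal C|}{\eta}\Big\}\\
&\le\tau\log|\mathcal C|+2TR_{\max}\sqrt{\frac{K\log|\mathcal C|}{\eta}}.
\end{aligned}
$$

In particular, (1) holds with $\xi=2$, even without its last term.

*Proof.* Summing Lemma 3.4 over $k$ and using (3) and (5) gives

$$
\mathbb E[\mathrm{BR}(K,T)]\le\tau\log|\mathcal C|+2TR_{\max}\frac{\log|\mathcal C|}{\eta}.
$$

Also $\mathrm{BR}(K,T)\le2TR_{\max}K$ by Assumption 3.1. Together these give the first inequality. The second follows from $\min\{a,b\}\le\sqrt{ab}$. $\square$

The term $\tau\log|\mathcal C|$ does not depend on $K$, so for fixed $\tau$ we recover the rate $O\big(TR_{\max}\sqrt{K\log|\mathcal C|/\eta}\big)$. Shi et al. write this rate for $\mathrm{BR}(K,T)$ itself, without an expectation. The next statement covers that reading too.

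**Corollary 3.6.** Suppose that one $\eta>0$ satisfies (5) for all $K$. Put

$$
B:=\Big(\tau+\frac{2TR_{\max}}{\eta}\Big)\log|\mathcal C|,\qquad \mathrm{BR}_\infty:=\sup_K\mathrm{BR}(K,T).
$$

Then $\mathrm{BR}_\infty$ is almost surely finite, and for each $\delta\in(0,1)$ it is at most $B/\delta$ with probability at least $1-\delta$. Moreover, $\mathbb E[\mathrm{BR}_\infty\mid C=c]\le B/\mathbb P(C=c)$ for each context of positive prior probability.

*Proof.* See Appendix A.

## 4. Examples

The two examples below explain the role of $\eta$. They are not used in the proof of Theorem 3.5.

**Environment.** Let $T=1$, $\mathcal C=\{0,1\}$ and $R:=R_{\max}$. The states are $s,s_0,s_1$, they are observed exactly, and each episode starts in $s$. The class $\Pi$ contains all policies, and $\mathcal H_0$ is empty.

In the *guessing problem*, the prior is uniform and the actions are $0$ and $1$. The reward is $R$ if the action equals $C$, and $-R$ otherwise. Whatever the action, the next state is $s_C$ with probability $\beta\in(0,1)$, and $s$ otherwise.

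In the *probing problem*, $\mathbb P(C=1)=q$. The action *wait* stays in $s$ and earns $0$. The action *probe* moves to $s_C$, and earns $R$ if $C=1$ and $-R$ if $C=0$.

**Proposition 4.1.** In the guessing problem, (4) holds with $\eta=\beta$ for all $K$, and C-IDS satisfies $\mathbb E[\mathrm{BR}(K,1)]\to R/\eta$ as $K\to\infty$.

**Proposition 4.2.** For every $\tau>0$ there is a $q\in(0,1/2)$ such that, in the probing problem, no $\eta>0$ satisfies (4) and C-IDS has $\mathbb E[\mathrm{BR}(K,1)]=qRK$ for all $K$.

*Proofs.* See Appendix A.

**Result Discussion.** In the guessing problem, Theorem 3.5 gives the bound $(\tau+2R/\eta)\log2$. As $\tau\to0$, this exceeds the limiting regret only by the factor $2\log 2<1.39$. In the probing problem, a single probe would reveal the context, yet the regret of C-IDS is linear. Hence (1) cannot hold for all CPOMDPs with an unspecified $\eta$ that is independent of $K$.

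## 5. Conclusion and Future Work

The regret bound for C-IDS follows from one comparison, with the optimal policy of the most likely context. The same comparison shows that the total regret is bounded whenever $\eta$ can be chosen independently of $K$.

Conditions (4) and (5) concern the policies that the algorithm actually plays. It would be useful to characterize the models and temperatures for which they hold uniformly in $K$. Our theorem, like the original, assumes exact maximization in (2), so the convergence of the variational solver of Shi et al. (2026) remains a separate question.

## Impact Statement

This work simplifies the analysis of an existing algorithm. It also identifies a situation in which that algorithm stops learning, which may matter to those who deploy it.

## A. Proofs of Supplementary Results

**Proof of Corollary 3.6.** The regret of each episode is nonnegative, so Theorem 3.5 and monotone convergence give $\mathbb E[\mathrm{BR}_\infty]\le B$. This implies almost sure finiteness, and Markov's inequality gives the tail bound. The last claim follows from $\mathbb P(C=c)\,\mathbb E[\mathrm{BR}_\infty\mid C=c]\le\mathbb E[\mathrm{BR}_\infty]$. $\square$

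**Proof of Proposition 4.1.** With probability $(1-\beta)^{k-1}$, the state $s_C$ has not been seen before episode $k$. The posterior is then uniform, and every policy has expected regret $R$ and information gain $\beta\log2$. Otherwise the context is known, the entropy and all information gains vanish, and C-IDS acts optimally. Thus (4) holds with equality for $\eta=\beta$, and

$$
\mathbb E[\mathrm{BR}(K,1)]=R\sum_{k=1}^K(1-\beta)^{k-1}\longrightarrow R/\beta.\qquad\square
$$

**Proof of Proposition 4.2.** Let $h$ be the binary entropy function. Since $h(q)\to0$ as $q\to0$, we can choose $q\in(0,1/2)$ with $\tau h(q)<R(1-2q)$.

Under the prior, a policy that probes with probability $x$ has expected value $-xR(1-2q)$ and information gain $xh(q)$. Its objective in (2) is

$$
x\big(\tau h(q)-R(1-2q)\big),
$$

which is maximized only at $x=0$. So C-IDS waits, the posterior stays equal to the prior, and by induction C-IDS waits in every episode.

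Each episode therefore has entropy $h(q)>0$ and information gain $0$, which rules out (4). Since $V_1^\star=R$ and $V_0^\star=0$, each episode has expected regret $qR$. $\square$
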